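# The complexity of minimax problems when only nearly active gradients are available

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a maximum of smooth nonconvex functions with linear constraints. As in the trust region method of Martínez and Moretti, an evaluation gives all the functional values, but only the gradients of the functions that are within a threshold $p$ of the maximum. We determine the worst-case number of evaluations needed for finding an $\varepsilon$-critical point when the numbers of variables and functions are unrestricted. For fixed problem constants and small $\varepsilon$, it is of order $\varepsilon^{-2}$ if $p\ge\varepsilon$, of order $\varepsilon^{-4/3}p^{-2/3}$ if $\varepsilon^4\le p\le\varepsilon$, and of order $\varepsilon^{-4}$ if $p\le\varepsilon^4$. The lower bound holds for all methods, including randomized ones. It is attained, up to a constant factor, by a deterministic trust region algorithm that knows the problem constants. The Martínez–Moretti method, with the infinity norm, linear models and exact steps, can need order $(p\varepsilon)^{-1}$ iterations on a convex problem in the plane.

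**Key words.** Trust regions, minimax problems, active sets, lower complexity bounds.

## 1 Introduction

A basic problem of nonsmooth optimization is

$$
\text{Minimize } f(x)\equiv\max\{f_1(x),\dots,f_m(x)\}\quad\text{subject to } x\in\Omega, \tag{1}
$$

where the functions $f_i$ are smooth and $\Omega\subset\mathbb R^n$ is a polyhedron. Martínez and Moretti [12], following Qi and Sun [14], apply to (1) a trust region method based on the model

$$
\phi_p(x,s)=\max_{i\in I_p(x)}\{f_i(x)+\nabla f_i(x)^\top s\}-f(x),\qquad I_p(x)=\{i\mid f(x)-f_i(x)<p\}. \tag{2}
$$

A small threshold $p>0$ saves gradients and gives small subproblems. In Section 5 of [12] it is conjectured that it also makes it hard to leave nondifferentiable points, so that cheap iterations are in conflict with convergence. The question is examined there by experiments. Here we determine the size of this effect, both for that method and for the best method that uses the same information.

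An *evaluation* at $x$ returns $f_1(x),\dots,f_m(x)$ and the gradients $\nabla f_i(x)$, $i\in I_p(x)$. Let $L$ be a Lipschitz constant of the gradients, $G$ a bound on $\|\nabla f_i-\nabla f_j\|$, and $D$ a bound on the possible decrease of $f$. Define

$$
\theta=\min\Big\{\Big(\frac{G\varepsilon}{Lp}\Big)^{2/3},\ \frac{G^2}{\varepsilon^2}\Big\}. \tag{3}
$$

We prove that, if $\varepsilon\le\sqrt{LD}/1600$ and $n$, $m$ are unrestricted, the optimal worst-case number of evaluations for finding an $\varepsilon$-critical point (defined in Section 2) is

$$
\frac{LD}{\varepsilon^2}\,(1+\theta), \tag{4}
$$

up to absolute constants. So, the order of complexity depends on the threshold only in the range $\varepsilon^4/(LG^2)<p<G\varepsilon/L$.

The rates at the two ends of this range are known. When all the gradients are available, $O(\varepsilon^{-2})$ evaluations suffice (see [5], [8]), and Carmon, Duchi, Hinder and Sidford [1] proved that this is optimal even for $m=1$. With one subgradient per point, the bound is $O(\varepsilon^{-4})$ (see [6], [7]). Li and Pan [9] recently proved that this is optimal for Lipschitz weakly convex functions, even for randomized methods that see the whole subdifferential. See also [10], [11]. The oracles of [9], [10], [11] give no gradients of inactive functions. As far as we know, neither the lower nor the upper bound (4) was known in the intermediate range.

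The exponent $2/3$ was discovered by Carmon et al. [3] for convex minimization with an oracle that minimizes on small balls, and it was exploited for maxima of convex functions in [4]. Our algorithm is a variant of that acceleration (see also [2]), placed inside a proximal loop as in [7]. The main work is in the lower bound. It uses shifted affine functions as in [13], a smooth chain as in [1], and random rotations as in [15], [1]. Nonconvex chains of blocks of affine functions appear in [9]. The new difficulty is that, in the intermediate range, (4) exceeds $D/p$. Thus, we cannot afford a decrease $p$ of the objective for each gradient that is kept hidden.

In Section 2 we state the assumptions and prove the upper bound. In Section 3 we construct the hard problems, and in Section 4 we deduce the lower bound. In Section 5 we analyze the method of [12]. Section 6 contains conclusions and open questions.

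## 2 Main model algorithm

We write $\|\cdot\|$ for the Euclidean norm and $r_+=\max\{r,0\}$. The set $\Omega$ is a convex polyhedron, possibly $\mathbb R^n$, and $x_0\in\Omega$ is given. The numbers $L,G,D,\varepsilon$ are positive, $p\in(0,\infty]$, and the functions $f_i:\mathbb R^n\to\mathbb R$ are differentiable. We assume:

**A1.** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i$ and all $x,y\in\Omega$.

**A2.** $\|\nabla f_i(x)-\nabla f_j(x)\|\le G$ for all $i,j$ and all $x\in\Omega$.

**A3.** $f(x_0)-f(x)\le D$ for all $x\in\Omega$.

We say that $x\in\Omega$ is *$\varepsilon$-critical* if

$$
\phi_\infty(x,s)+\frac L2\|s\|^2\ge-\frac{\varepsilon^2}{2L}\quad\text{whenever } x+s\in\Omega. \tag{5}
$$

This is a quantitative version of the criticality of [12], and it does not depend on $p$. If $\Omega=\mathbb R^n$, the minimax theorem shows that (5) holds if, and only if, there is $\lambda$ in the unit simplex such that

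$$
\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|^2+2L\sum_i\lambda_i\,(f(x)-f_i(x))\le\varepsilon^2. \tag{6}
$$

For $m=1$, (6) reads $\|\nabla f(x)\|\le\varepsilon$.

**Lemma 2.1.** *Under Assumptions A1 and A2, if $x$ and $x+s$ belong to $\Omega$, then*

$$
\phi_p(x,s)-\frac L2\|s\|^2\le f(x+s)-f(x)\le\phi_p(x,s)+\frac L2\|s\|^2+(G\|s\|-p)_+ .
$$

**Proof.** By A1, $f_i(x+s)$ differs from $f_i(x)+\nabla f_i(x)^\top s$ by at most $L\|s\|^2/2$. This gives the first inequality. For the second, take $j$ with $f_j(x)=f(x)$, so that $j\in I_p(x)$. If $i\notin I_p(x)$, A2 gives

$$
f_i(x)+\nabla f_i(x)^\top s\le f_j(x)+\nabla f_j(x)^\top s+G\|s\|-p,
$$

and the result follows. **QED**

**Lemma 2.2.** *If $x\in\Omega$ is not $\varepsilon$-critical and $0<\Delta\le\varepsilon/L$, there exists $s$ such that $x+s\in\Omega$, $\|s\|\le\Delta$ and $\phi_p(x,s)\le\phi_\infty(x,s)\le-\varepsilon\Delta/2$.*

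**Proof.** Let $\bar s$ violate (5) and put $r=\max\{\|\bar s\|,\varepsilon/L\}$. Then

$$
\phi_\infty(x,\bar s)<-\frac L2\Big(\|\bar s\|^2+\frac{\varepsilon^2}{L^2}\Big)\le-\frac L2r^2\le-\frac{\varepsilon r}2 .
$$

Since $\phi_\infty(x,\cdot)$ is convex and vanishes at $0$, we can take $s=(\Delta/r)\bar s$. **QED**

The parameters of the algorithm are

$$
R=\frac{\varepsilon}{4L},\quad \gamma=LR^2,\quad J=\max\Big\{3,\Big\lceil\min\Big\{\Big(\frac{GR}p\Big)^{2/3},\Big(\frac{32G}\varepsilon\Big)^2\Big\}\Big\rceil\Big\},\quad \Delta=\frac R{J^{3/2}}.
$$

Observe that $J\le3+1024\,\theta$. One iteration, starting from $x_k\in\Omega$, is as follows.

**Algorithm 2.1.** Define $\bar f(x)=f(x)+\frac L2\|x-x_k\|^2$ and set $v=z=x_k$.

**Step 1. Solve the trust region subproblem.** Set $y=(1-1/J)v+z/J$. Let $s$ be a solution of

$$
\text{Minimize } \Psi(s)\equiv\phi_p(y,s)+L(y-x_k)^\top s\quad\text{subject to } y+s\in\Omega,\ \|s\|\le\Delta. \tag{7}
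$$

**Step 2. Test the trial point.** If $\bar f(y+s)\le\bar f(v)-\gamma/(4J)$, accept the step and replace $v$ by $y+s$. Otherwise, reject it and replace $z$ by the projection of $z+Js$ on $\Omega$.

**Step 3. Finish or repeat.** If $\bar f(v)\le f(x_k)-\gamma/2$, define $x_{k+1}=v$ and finish the iteration. If $J+1$ steps have been rejected in this iteration, stop and return $x_k$. In any other case, go to Step 1.

**Theorem 2.3.** *Under Assumptions A1–A3, Algorithm 2.1 returns an $\varepsilon$-critical point after at most $6J(1+32LD/\varepsilon^2)$ evaluations, all of them at feasible points.*

**Proof.** The points $v$, $z$, $y$ and $y+s$ are feasible by construction. An iteration finishes at the latest with its $2J$-th acceptance or its $(J+1)$-th rejection. So, it executes Step 1 at most $3J$ times, each time with evaluations at $y$ and $y+s$. Since $f(x_{k+1})\le f(x_k)-\gamma/2$, at most $2D/\gamma=32LD/\varepsilon^2$ iterations precede the last one. This proves the bound. It remains to show that the algorithm does not stop if $x_k$ is not $\varepsilon$-critical.

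By Lemma 2.1, whenever $y+d\in\Omega$,

$$
\Psi(d)\le\bar f(y+d)-\bar f(y)\le\Psi(d)+L\|d\|^2+(G\|d\|-p)_+ . \tag{8}
$$

We have $L\Delta^2=\gamma/J^3\le\gamma/(8J)$. By the choice of $J$, either $G\Delta\le p$ or $G\Delta\le\varepsilon R/(32J)=\gamma/(8J)$. Therefore,

$$
L\Delta^2+(G\Delta-p)_+\le\frac\gamma{4J}. \tag{9}
$$

Suppose that $x_k$ is not $\varepsilon$-critical. By Lemma 2.2 with radius $R$, and Lemma 2.1 with threshold $\infty$, there exists $w\in\Omega$ such that $\|w-x_k\|\le R$ and

$$
\bar f(w)\le f(x_k)-\varepsilon R/2+LR^2=f(x_k)-\gamma .
$$

Consider a rejected step $s$. By Step 3, $\bar f(v)>f(x_k)-\gamma/2$. Put $d=(w-z)/J$, so that $y+d=(1-1/J)v+w/J\in\Omega$. By A1, $\bar f$ is convex on $\Omega$. So, by (8),

$$
\bar f(y)+\Psi(d)\le\bar f(y+d)<\bar f(v)-\frac\gamma{2J}.
$$

On the other hand, (8), (9) and the rejection give

$$
\bar f(y)+\Psi(s)\ge\bar f(y+s)-\frac\gamma{4J}>\bar f(v)-\frac\gamma{2J}.
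$$

Thus $\Psi(d)<\Psi(s)$. Since $\Psi$ and $\Omega$ are convex and $s$ solves (7), we must have $\|s+t(d-s)\|>\Delta$ for all $t\in(0,1]$. Letting $t\downarrow0$, we obtain $\|s\|=\Delta$ and $s^\top(d-s)\ge0$. Hence,

$$
\|z+Js-w\|^2=J^2\|d-s\|^2\le J^2(\|d\|^2-\Delta^2)=\|z-w\|^2-R^2/J .
$$

The projection does not increase the distance to $w$. Initially $\|z-w\|^2\le R^2$, so at most $J$ steps are rejected. **QED**

## 3 Hard problems

In this section we work in normalized units. Let $\{F_i\}$ be a finite family of differentiable functions on $\mathbb R^N$, and let $F=\max_iF_i$. For $\lambda$ in the unit simplex, we write

$$
g_\lambda(z)=\sum_i\lambda_i\nabla F_i(z),\qquad \delta_\lambda(z)=\sum_i\lambda_i\,(F(z)-F_i(z)).
$$

We say that the family is a *chain with parameters* $(K,\hat G,\hat p)$ if it has the following properties.

**C1.** The gradients $\nabla F_i$ are bounded and $786$-Lipschitz, $\|\nabla F_i-\nabla F_j\|\le\hat G$ everywhere, and $F(0)-\inf F\le48K$.

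**C2.** There exists $\eta\in(0,1]$ such that, for every $l\in\{1,\dots,N\}$, if $|z_j|\le\eta$ for all $j\ge l$ and $F(z)-F_i(z)<\hat p$, then the components of $\nabla F_i(z)$ with index greater than $l$ vanish.

**C3.** If $z_N<3$ and $\|g_\lambda(z)\|\le1/4$, then $\delta_\lambda(z)>1/4$.

**C4.** $z^\top g_\lambda(z)\ge-188K-\delta_\lambda(z)$ for all $z$ and $\lambda$.

By C2, an evaluation discloses only one new coordinate. By C3, the last coordinate is needed. Property C4 will serve to exclude distant points.

Let $H$ and $\psi$ be the functions on $\mathbb R$ given by $H(0)=\psi(0)=0$ and

$$
H'(r)=\min\{r_+,1\},\qquad \psi'(r)=(1-|r-2|)_+ .
$$

So, $H\ge0$, $\psi(r)=0$ for $r\le1$ and $\psi(r)=1$ for $r\ge3$. We define

$$
\ell(r,t)=H(12\psi(r)-t-1)-12\psi(r).
$$

Its partial derivatives are $\partial_1\ell=12\psi'(r)(H'-1)$ and $\partial_2\ell=-H'$, where $H'$ is computed at $12\psi(r)-t-1$. Therefore:

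(a) $\ell\ge-12$, $\ -12\le\partial_1\ell\le0$ and $-1\le\partial_2\ell\le0$;

(b) $\partial_1\ell=0$ unless $1<r<3$;

(c) $\partial_2\ell=0$ if $t\ge12\psi(r)-1$, and $\partial_2\ell=-1$ if $t\le12\psi(r)-2$;

(d) $\nabla\ell$ is $157$-Lipschitz, since the variation of $H'$ contributes at most $12^2+1$ and that of $\psi'$ at most $12$.

Fix positive integers $K,T$ and a number $a\ge1$. Put $\omega_1=\dots=\omega_T=1/T$ and $\omega_{T+1}=1$, so that $\sum_i\omega_i=2$. Let $N=K(T+2)$. We divide $z\in\mathbb R^N$ into $K$ consecutive blocks and write block $k$ as

$$
\big(t_k,\ \sqrt{\omega_1}\,\xi_{k,1},\ \dots,\ \sqrt{\omega_{T+1}}\,\xi_{k,T+1}\big).
$$

Gradients are always taken with respect to $z$. We abbreviate $u_k=\xi_{k,T+1}$, so that $z_N=u_K$, and we introduce the constants $u_0=3$ and $t_{K+1}=0$. Define

$$
h(z)=\sum_{k=1}^K\Big[\ell(u_{k-1},t_k)+\ell(t_{k+1},t_k)+H(t_k-12)+\sum_{i=1}^{T+1}\omega_i\,\ell(t_{k+1},\xi_{k,i})\Big] \tag{10}
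$$

and, for $1\le k\le K$, $1\le i\le T+1$,

$$
w_{k,i}(z)=t_k-\xi_{k,i}-5-\frac i{T+1},\qquad F_0=h,\qquad F_{k,i}=h+a\,w_{k,i}. \tag{11}
$$

**Remark.** The maximum $F$ is $h$ plus a penalty for the inequalities $w_{k,i}\le0$. When $u_{k-1}\ge3$, the function $h$ pulls $t_k$ upwards. This violates the inequalities of block $k$, which become visible one at a time. Only the last of them discloses $u_k$. Their separation in value is proportional to $a$, whereas the possible decrease of $F$ is bounded independently of $a$. The terms of (10) that contain $t_{k+1}$ prevent many blocks from being violated at a nearly critical point. Without them, an average of gradients from many blocks could be small.

**Theorem 3.1.** *The family (11) is a chain with parameters $(K,\ 2a\sqrt T,\ a/(4T))$.*

**Proof.** *Property C1.* The gradients are bounded by (a). The terms of (10) that involve $\ell$ have the form $c\,\ell(Az+b)$, with $c>0$. The sum of the matrices $cA^\top A$ is diagonal. Its entries are at most $5$ for the coordinates $t_k$, and at most $2$ for the others. By (d) and the Cauchy–Schwarz inequality, $\nabla h$ is Lipschitz with constant $5\cdot157+1=786$.

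The vectors $\nabla w_{k,i}$ are constant, have nonnegative inner products, and satisfy $\|\nabla w_{k,i}\|^2\le T+1$. So, two gradients of the family differ by at most $a\sqrt{2(T+1)}\le2a\sqrt T$. Finally, $F\ge h\ge-48K$ and $F(0)=\ell(3,0)<0$.

*Property C2.* Take $\eta=1/(4(T+1)\sqrt T)$ and suppose that $|z_j|\le\eta$ for $j\ge l$. Call a variable $t_k$ or $\xi_{k,i}$ *small* if its position in $z$ is at least $l$. Small variables have absolute value at most $1/(4(T+1))$.

Consider the variable in a position $j>l$. By (b), the terms of (10) in which it is the first argument of $\ell$ do not contribute to $\partial h/\partial z_j$. Neither do the terms $H(t_k-12)$. When it is the second argument of $\ell$, the first argument is the variable in position $j-1$, a later variable, or the constant $t_{K+1}$. In all these cases $\psi$ vanishes at the first argument, and the contribution is zero by (c). So, $\partial h/\partial z_j=0$.

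Suppose now that $\nabla w_{k,i}$ has a nonzero component beyond $l$. Then the position of $\xi_{k,i}$ is greater than $l$. If $t_k$ is small, then $w_{k,i}\le-4$ and $F-F_{k,i}\ge4a$. Otherwise, $i\ge2$ and $\xi_{k,i-1}$ is small, so

$$
F-F_{k,i}\ge a\,(w_{k,i-1}-w_{k,i})\ge\frac a{2(T+1)}\ge\frac a{4T}.
$$

This proves C2.

*Property C3.* Assume that $u_K<3$ and $\|g_\lambda(z)\|\le1/4$. Write $\sigma_{k,i}=-\partial_2\ell(t_{k+1},\xi_{k,i})\in[0,1]$. By (a), the component of $g_\lambda(z)$ in the position of $\xi_{k,i}$ is at most $-(\omega_i\sigma_{k,i}+a\lambda_{k,i})/\sqrt{\omega_i}$. Therefore,

$$
\sum_{k,i}\Big(\omega_i\sigma_{k,i}^2+\frac{a^2\lambda_{k,i}^2}{\omega_i}\Big)\le\frac1{16}. \tag{12}
$$

For a set $S$ of pairs $(k,i)$, let $\lambda(S)$ and $\omega(S)$ be the sums of $\lambda_{k,i}$ and $\omega_i$ over $S$. By (12) and the Cauchy–Schwarz inequality,

$$
a\,\lambda(S)\le\sqrt{\omega(S)}/4. \tag{13}
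$$

The component of $g_\lambda(z)$ in the position of $t_k$ is $\partial h/\partial t_k+a\sum_i\lambda_{k,i}$. Applying (13) to block $k$, we get

$$
|\partial h/\partial t_k|\le(1+\sqrt2)/4<1 .
$$

If $t_k\ge13$, then (b) and (c) give $\partial h/\partial t_k=1$. If $t_k\le10$ and $\max\{u_{k-1},t_{k+1}\}\ge3$, then (a) and (c) give $\partial h/\partial t_k\le-1$. Both cases are impossible. So, for $k=1,\dots,K$, we have $t_k<13$ and

$$
\max\{u_{k-1},t_{k+1}\}\ge3\ \Longrightarrow\ t_k>10. \tag{14}
$$

Moreover, $\sigma_{k,T+1}\le1/4$ by (12). So, by (c),

$$
t_{k+1}\ge3\ \Longrightarrow\ u_k>10. \tag{15}
$$

Since $u_0=3$, we have $t_1>10$. Let $q\le K$ be the largest index such that $t_q\ge3$. By (15), or by the definition of $u_0$, we have $u_{q-1}\ge3$. Then (14) gives $t_k>10$ for $k=q,q-1,\dots,1$. Also $u_q<3$. This is our hypothesis if $q=K$, and it follows from (14) and the maximality of $q$ if $q<K$. Consequently,

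$$
V\equiv\max_{k,i}w_{k,i}\ge w_{q,T+1}>10-3-6=1 .
$$

Let $S$ be the set of pairs with $w_{k,i}>0$, and take $(k,i)\in S$. Then $\xi_{k,i}<t_k-5$. If $k<q$, we have $\xi_{k,i}<8$ and $\psi(t_{k+1})=1$. If $k>q$, we have $\xi_{k,i}<-2$. In both cases, $\sigma_{k,i}=1$ by (c). So, by (12), the pairs of $S$ outside block $q$ have total weight at most $1/16$. Thus $\omega(S)<4$, and (13) gives $a\lambda(S)\le1/2$. We conclude that

$$
\delta_\lambda(z)=a\Big(V-\sum_{k,i}\lambda_{k,i}w_{k,i}\Big)\ge V\,(a-a\lambda(S))>\frac12 .
$$

*Property C4.* By (a)–(c), $r\,\partial_1\ell(r,t)\ge-36$ and $t\,\partial_2\ell(r,t)\ge-11$. Moreover, $tH'(t-12)\ge0$. The terms with $\ell$ have total weight $4K$, so $z^\top\nabla h(z)\ge-188K$. Finally, $z^\top\nabla w_{k,i}\ge w_{k,i}(z)$ and

$$
a\sum_{k,i}\lambda_{k,i}w_{k,i}(z)=F(z)-h(z)-\delta_\lambda(z)\ge-\delta_\lambda(z).
$$

Adding these estimates, we obtain C4. **QED**

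When $\theta$ is small, we only need a smooth chain, of the kind introduced in [1].

**Lemma 3.2.** *Let $N=K$ and $z_0=3$. The single function $F(z)=\sum_{k=1}^K\ell(z_{k-1},z_k)$ is a chain with parameters $(K,0,\infty)$.*

**Proof.** The arguments used for $h$ give C1, C2 (with $\eta=1$) and C4. If $z_K<3$, let $k$ be the first index with $z_k<3$. By (a) and (c), $\partial F/\partial z_k\le-1$. So, the hypothesis of C3 never holds. **QED**

## 4 The lower bound

We now hide the coordinates of a chain in a space of large dimension. As in [1], large arguments are first compressed. An estimate like C4 is used for a similar purpose in [10].

Fix a $C^2$ function $\kappa:[0,\infty)\to[0,3]$ such that $0\le\kappa'\le1$, $\kappa(r)=r$ for $r\le2$ and $\kappa(r)=3$ for $r\ge4$. Given $Q\ge1$ and $0\neq x\in\mathbb R^n$, write $r=\|x\|/Q$ and $e=x/\|x\|$. Define $\rho(x)=Q\kappa(r)e$ and $\rho(0)=0$. The Jacobian of $\rho$ is

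$$
\rho'(x)=\frac{\kappa(r)}r\,I+\Big(\kappa'(r)-\frac{\kappa(r)}r\Big)ee^\top .
$$

It is the identity for $\|x\|\le2Q$, and its norm is always at most $1$. It is Lipschitz with constant $c/Q$, where $c$ depends only on $\kappa$.

Given a chain and a matrix $U\in\mathbb R^{n\times N}$ with orthonormal columns $U_1,\dots,U_N$, we define

$$
F_i^U(x)=F_i(U^\top\rho(x))+H(\|x\|-Q).
$$

With $z=U^\top\rho(x)$, the differences between these functions at $x$ are the differences between the $F_i$ at $z$, and

$$
\nabla F_i^U(x)=\rho'(x)\,U\,\nabla F_i(z)+H'(\|x\|-Q)\,e. \tag{16}
$$

**Lemma 4.1.** *For each chain with $K\ge1$ there exists $Q$, independent of $n$ and $U$, with the following properties. The gradients $\nabla F_i^U$ are $800$-Lipschitz and differ from each other by at most $\hat G$. Moreover, if $z=U^\top\rho(x)$ satisfies $z_N<3$ and $\delta_\lambda(z)\le1/4$, then $\|\sum_i\lambda_i\nabla F_i^U(x)\|>1/8$.*

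**Proof.** Let $\Gamma$ be a bound on the norms $\|\nabla F_i\|$, and take $Q\ge\max\{c\,\Gamma,\ 64\cdot189K\}$. The last term of (16) is $1$-Lipschitz, so $\nabla F_i^U$ is Lipschitz with constant $786+c\Gamma/Q+1\le800$. The bound on the differences also follows from (16).

Write $g=g_\lambda(z)$ and $g^U=\sum_i\lambda_i\nabla F_i^U(x)$. By C3, $\|g\|>1/4$. If $\|x\|\le Q$, then $g^U=Ug$ and we are done. Otherwise, $\|\rho(x)\|\ge Q$ and, by C4,

$$
e^\top Ug=\frac{z^\top g}{\|\rho(x)\|}\ge-\frac{189K}Q\ge-\frac1{64}.
$$

If $Q<\|x\|\le2Q$, this gives $\|g^U\|^2\ge\|g\|^2-1/32>1/64$. If $\|x\|>2Q$, it gives $e^\top g^U=\kappa'(r)\,e^\top Ug+1\ge63/64$. **QED**

By a *method* we mean any measurable rule that chooses each point of evaluation, and the final output, from the previous answers and a random seed. It may know $n,m,L,G,D,\varepsilon$ and $p$. Its memory and its arithmetic work are unlimited.

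**Theorem 4.2.** *Let $L,G,D>0$, $p\in(0,\infty]$ and $0<\varepsilon\le\sqrt{LD}/1600$. There exist $n$ and $m$ such that the following holds. For every method that makes fewer than*

$$
10^{-10}\,\frac{LD}{\varepsilon^2}\,(1+\theta) \tag{17}
$$

*evaluations, there is a problem (1), with $\Omega=\mathbb R^n$ and $x_0=0$, that satisfies A1–A3 and on which, with probability at least $0.9$, the output is at distance greater than $\varepsilon/L$ from every $\varepsilon$-critical point.*

**Proof.** Define

$$
b=\frac{6400\,\varepsilon}L,\qquad K=\Big\lfloor\frac D{384\,\varepsilon b}\Big\rfloor=\Big\lfloor\frac{LD}{2457600\,\varepsilon^2}\Big\rfloor\ge1 .
$$

If $\theta<256$, we use the chain of Lemma 3.2. If $\theta\ge256$, we use the chain of Theorem 3.1 with

$$
T=\lfloor\theta/256\rfloor,\qquad a=\frac G{16\,\varepsilon\sqrt T}.
$$

By (3), $a\ge1$ and $T^{3/2}\le G\varepsilon/(Lp)$. So, $8\varepsilon\hat G=G$ and $8\varepsilon b\,\hat p=800\,G\varepsilon/(LT^{3/2})\ge p$. In both cases,

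$$
8\varepsilon\hat G\le G,\qquad 8\varepsilon b\,\hat p\ge p,\qquad N\ge K(1+\theta)/257. \tag{18}
$$

In particular, $N$ is greater than (17). With $Q$ given by Lemma 4.1, we define

$$
f_i(x)=8\varepsilon b\,F_i^U(x/b).
$$

Assumptions A1–A3 follow from Lemma 4.1, C1, (18) and $H\ge0$.

Suppose that $x$ is $\varepsilon$-critical and put $z=U^\top\rho(x/b)$. The vector $\lambda$ of (6) satisfies $\|\sum_i\lambda_i\nabla F_i^U(x/b)\|\le1/8$ and $\delta_\lambda(z)\le1/4$. So, by Lemma 4.1,

$$
U_N^\top\rho(x/b)\ge3\quad\text{at every $\varepsilon$-critical point } x. \tag{19}
$$

Let $n>2N$. We choose $U$ uniformly at random among the matrices with orthonormal columns, independently of the seed. We may assume that the method makes exactly $N-1$ evaluations.

Consider a *modified run*, in which the $l$-th answer contains the exact functional values, but the gradients are computed by keeping only the first $l$ components of $\nabla F_i(z)$ in (16). The method is extended arbitrarily to answers on which it is undefined. Let $y_1,\dots,y_{N-1}$ be the points of evaluation in this run, let $y_N$ be the output, and put $v_l=\rho(y_l/b)$. Then $\|v_l\|\le3Q$, and the $l$-th answer is a function of $y_l$, $U^\top v_l$ and $U_1,\dots,U_l$. We claim that, for large $n$, the event

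$$
|U_j^\top v_l|\le\eta\quad\text{for all } 1\le l\le j\le N \tag{20}
$$

has probability at least $0.9$.

Fix $j$, and condition on the seed and on all the columns other than $U_j$. Then $U_j$ is uniform on the unit sphere of a subspace $W$ of dimension $n-N+1$. For $l\le j$, the vector $v_l$ depends on $U_j$ only through $U_j^\top v_1,\dots,U_j^\top v_{l-1}$. By the Gram–Schmidt process, we construct orthonormal vectors $d_1,\dots,d_j\in W$ such that the projection of $v_l$ on $W$ lies in the span of $d_1,\dots,d_l$. If $v_l$ gives no new direction, $d_l$ is chosen by a fixed rule. Put $\zeta_l=U_j^\top d_l$.

By induction on $l$, the vectors $v_l$ and $d_l$ are functions of $\zeta_1,\dots,\zeta_{l-1}$. Given these numbers, the component of $U_j$ orthogonal to $d_1,\dots,d_{l-1}$ is uniform on a centered sphere of radius at most $1$ in the corresponding subspace of $W$. Indeed, fixing one coordinate of a uniform point of a sphere leaves it uniform on the slice. This subspace has dimension greater than $n-2N$, so $\mathbb E\,\zeta_l^2\le1/(n-2N)$. Moreover,

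$$
\max_{l\le j}\,(U_j^\top v_l)^2\le9Q^2(\zeta_1^2+\dots+\zeta_j^2).
$$

Using Markov's inequality and summing over $j$, we see that (20) fails with probability at most $9Q^2N^2/(\eta^2(n-2N))$. Since $Q$, $N$ and $\eta$ do not depend on $n$, the claim is proved.

When (20) holds, C2 and (18) show that no nonzero component was discarded from the gradients with $i\in I_p(y_l)$. So, the modified run is the true run, and its output satisfies $U_N^\top\rho(y_N/b)\le1$. Since $\rho$ is nonexpansive, (19) implies that $y_N$ is at distance at least $2b>\varepsilon/L$ from every $\varepsilon$-critical point. By averaging over $U$, there is a fixed $U$ for which this happens with probability at least $0.9$ over the seed. **QED**

Theorems 2.3 and 4.2 together establish (4).

**Remarks.** (a) The criterion used in [6] and [9] is that the gradient of the Moreau envelope, with parameter $1/(2L)$, has norm at most $\varepsilon$. In that case some point within distance $\varepsilon/(2L)$ has a subgradient of norm at most $\varepsilon$, and so satisfies (6). Thus, Theorem 4.2 also applies to that criterion.

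(b) Assumption A2 is weaker than a bound on the gradients. However, in (10) the derivatives with respect to $t_k$, $u_k$ and the remaining coordinates are bounded by $39$, $13$ and $T^{-1/2}$, respectively. So $\|\nabla h\|\le42\sqrt K$, and the same bound holds in Lemma 3.2. By (16), the problems of Theorem 4.2 satisfy

$$
\|\nabla f_i\|\le G+344\,\varepsilon\sqrt K\le G+\sqrt{LD}.
$$

Therefore, if $LD\le G^2$, the order (4) is also the optimal one for gradients bounded by $2G$.

(c) The threshold cannot be replaced by a fixed number of gradients. Suppose that an evaluation returns the gradients of the $q$ largest functions. If we repeat each function $q$ times, only gradients of maximal functions are returned. By Theorem 4.2 with small $p$, order $LDG^2/\varepsilon^4$ evaluations are then necessary, for every $q$.

## 5 The method of Martínez and Moretti

Let us recall the algorithm of [12] for the model (2). The trust region is defined by a norm $|\cdot|$, for which we assume $|s|\le\|s\|\le\nu|s|$. For the infinity norm, $\nu=\sqrt n$. Iteration $k$ begins with a symmetric matrix $B_k$, a bound $M_k\ge\|B_k\|$ and a radius $\Delta\ge\Delta_{\min}>0$.

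Let $\mu_k(\Delta)$ be the minimum of $\phi_p(x_k,s)+\frac12M_k\|s\|^2$ subject to $x_k+s\in\Omega$ and $|s|\le\Delta$. The algorithm stops if $\mu_k(\Delta)=0$. A trial step is any $s$ in the same region such that

$$
\Phi_k(s)\equiv\phi_p(x_k,s)+\tfrac12s^\top B_ks\le0.1\,\mu_k(\Delta).
$$

The step is accepted if

$$
f(x_k+s)\le f(x_k)+0.1\,\Phi_k(s). \tag{21}
$$

Otherwise, the radius is replaced by a number in $[0.1\Delta,0.9\Delta]$ and a new trial step is computed.

**Theorem 5.1.** *Under Assumptions A1–A3, suppose that $M\ge L$ and $M\ge M_k$ for all $k$. Then the number of iterates that are not $\varepsilon$-critical is at most*

$$
\frac{400D}\varepsilon\,\max\Big\{\frac1{\Delta_{\min}},\ \frac{500\,\nu^2M}\varepsilon,\ \frac{10\,\nu G}p\Big\}.
$$

**Proof.** Let $\Delta_*=\min\{p/(\nu G),\ \varepsilon/(50\nu^2M)\}$. Suppose that $x_k$ is not $\varepsilon$-critical and $\Delta\le\Delta_*$. By Lemma 2.2,

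$$
\mu_k(\Delta)\le-\varepsilon\Delta/2+M\Delta^2/2\le-\varepsilon\Delta/4 .
$$

So, a trial step satisfies $\Phi_k(s)\le-\varepsilon\Delta/40$ and $G\|s\|\le p$. By Lemma 2.1,

$$
f(x_k+s)-f(x_k)\le\Phi_k(s)+M\nu^2\Delta^2\le\Phi_k(s)+\varepsilon\Delta/50\le0.2\,\Phi_k(s),
$$

and (21) holds. Therefore, the accepted radius is at least $\hat\Delta=\min\{\Delta_{\min},\Delta_*/10\}$. Since $\mu_k$ is nonincreasing, the iteration reduces $f$ by at least $\varepsilon\hat\Delta/400$. The result follows from A3. **QED**

We now show that the term in $1/p$ is necessary. The first experiments of [12] use the infinity norm, $B_k=0$, and radii that are powers of $2$. The next theorem covers these choices when the subproblems are solved exactly.

**Theorem 5.2.** *Let $0<\varepsilon\le\min\{G/160,\sqrt{LD}/4\}$ and $0<p<\infty$. Suppose that $|\cdot|$ is the infinity norm, $B_k=0$, the trial steps minimize $\Phi_k$ exactly, and the radii are chosen from a countable set fixed in advance. Then there is a convex problem with $n=2$ and $m=3$, satisfying A1–A3, on which $x_k$ is not $\varepsilon$-critical for any $k\le GD/(64\,p\,\varepsilon)$.*

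**Proof.** Write $x=(\alpha,\beta)$ and $X=D/(4\varepsilon)$. Let $\Omega=\{x\mid\alpha\le X\}$ and

$$
f_1=-2\varepsilon\alpha+\frac L2\beta^2,\qquad f_2=f_1+\frac G2\beta-p,\qquad f_3=f_1-\frac G2\beta-p .
$$

Take $x_0=(0,\beta_0)$, where $0<\beta_0\le\min\{2p/G,\sqrt{D/L}\}$ and $\beta_0$ is not a finite signed sum of admissible radii. Then $f(x_0)\le D/2$ and $\inf_\Omega f=-D/2$, so A1–A3 hold.

Suppose that $\beta_k>0$. Then $3\notin I_p(x_k)$. The linearizations of $f_1$ and $f_2$ are strictly decreasing in $s_1$ and strictly increasing in $s_2$. So, the trial step is

$$
s=(\min\{\Delta,X-\alpha_k\},\,-\Delta).
$$

The case $\beta_k<0$ is symmetric. By the choice of $\beta_0$, the case $\beta_k=0$ never occurs.

We claim that $|\beta_k|\le4p/G$ for all $k$. Otherwise, up to symmetry, there is $k$ such that $0<\beta_k\le4p/G<r$, where $\beta_{k+1}=-r$. The accepted radius is $\Delta=\beta_k+r<2r$. Put $E_k=f(x_k)-f_1(x_k)$. Then

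$$
E_k=(G\beta_k/2-p)_+\le p<Gr/4,\qquad E_{k+1}=Gr/2-p>Gr/4 .
$$

Since $\Delta>\beta_k$, the linearizations of both $f_1$ and $f_2$ take values at most $f_1(x_k)$ at the accepted step. So, $\Phi_k(s)\le-E_k$. By (21) and $r>\beta_k$,

$$
E_{k+1}\le0.9E_k+f_1(x_k)-f_1(x_{k+1})\le0.9E_k+2\varepsilon\Delta<0.9\,\frac{Gr}4+\frac{Gr}{40}=\frac{Gr}4 .
$$

This contradiction proves the claim.

It follows that all accepted radii are at most $8p/G$. So, $\alpha_k\le8kp/G\le X/2$ for $k\le GD/(64p\varepsilon)$. Since $16\varepsilon^2\le LD$, the step $s=(2\varepsilon/L,0)$ is feasible at these iterates. It gives $\phi_\infty(x_k,s)+\frac L2\|s\|^2=-2\varepsilon^2/L$, which violates (5). **QED**

## 6 Final remarks

The conflict conjectured in [12] is real in the worst case, and only part of it is due to the algorithm. For $L=G=D=1$ and small $\varepsilon$, Table 1 gives the orders that we have proved. Its last row refers to the variant of Theorem 5.2.

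| | $p\ge\varepsilon$ | $\varepsilon^4\le p\le\varepsilon$ | $p\le\varepsilon^4$ |
|---|---|---|---|
| Lower bound for all methods | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}p^{-2/3}$ | $\varepsilon^{-4}$ |
| Upper bound for Algorithm 2.1 | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}p^{-2/3}$ | $\varepsilon^{-4}$ |
| Lower bound for the method of [12] | $\varepsilon^{-2}$ | $\varepsilon^{-1}p^{-1}$ | $\varepsilon^{-1}p^{-1}$ |

Table 1: Worst-case numbers of evaluations

A threshold of order $G\varepsilon/L$ is as good as the full set of gradients, up to a constant factor. Below that value, the dependence $p^{-1}$ of the method of [12] can be improved to $p^{-2/3}$ and no further, until the rate of subgradient methods is reached.

Several questions remain open. Theorem 4.2 needs many variables and many functions, and we have not determined the complexity when $n$ or $m$ is fixed. Algorithm 2.1 uses $L$ and $G$, and we have not tested it numerically or tried to optimize its constants. Finally, the example of Theorem 5.2 depends on the corners of the trust region. It would be interesting to know whether the method of [12], with the Euclidean norm and exact steps, has a better dependence on $p$ than the one guaranteed by Theorem 5.1.
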